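\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{{\bf A short proof of the representation theorem for
stratified complete lattices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A stratified complete lattice carries, besides its lattice order, one
preordering for each ordinal below a fixed limit ordinal. \'Esik proved that
those which satisfy six axioms arising from logic programming, the `models',
are up to isomorphism the limits of inverse systems of complete lattices with
locally completely additive projections, and that `strong models' correspond in
the same way to completely additive projections.

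We give a short, self-contained proof of this theorem. Both directions rest on
one lemma: the limit of an ordinal-indexed inverse system of complete lattices
and arbitrary monotone functions is a complete lattice. The lemma is an instance
of Tarski's theorem on commuting monotone functions and is proved in a few lines.
\end{abstract}

\section{Introduction}

Stratified complete lattices originate in the semantics of negation in logic
programming. Rondogiannis and Wadge \cite{RW} interpreted a program with negation
as the least fixed point of an operator on infinite-valued interpretations,
although this operator need not be monotone. \'Esik and Rondogiannis
\cite{ERfp,ERwollic} turned their construction into an axiomatic theory, which
also covers higher-order programs \cite{CER} and Boolean grammars
\cite{ERwollic}. Its fixed point theorems were later simplified and extended by
Charalambidis, Chatziagapis and Rondogiannis \cite{CCR}.

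\'Esik \cite{Esik} determined all structures that satisfy two of the axiom
systems of this theory, the models and the strong models. We reprove his
Representation Theorem in full, namely the following statements
\cite[Theorem~7.4, Corollaries~7.7--7.9]{Esik}.
\begin{itemize}
\item Each model $L$ is isomorphic to the limit of the inverse system formed by
its lattices of slices $L|_\alpha$. The projections of this system are locally
completely additive, and they are completely additive when $L$ is strong, cf.
Proposition~\ref{prop-system} and Theorem~\ref{thm-rep}.
\item Conversely, the limit of an inverse system of complete lattices with
locally completely additive projections is a model, which is strong when the
projections are completely additive, cf. Proposition~\ref{prop-limit}.
\end{itemize}

Apart from routine verifications, these statements ask for the existence of three
kinds of elements: least elements in a limit (for axiom A3), greatest elements in
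a limit (for A4), and elements of a model with prescribed slices. The proof in
\cite{Esik}, the only one known to us, has a separate construction for each. It
builds embeddings into the limit (Lemmas~3.1 and 4.1 there), shows that suprema
of fibers form compatible sequences (Lemmas~3.6 and 3.7), and constructs an
adjoint of the mediating function of a cone (Lemmas~3.2 and 3.8). It also needs
the decomposition $x=\bigvee_\alpha x|_\alpha$ (Lemma~5.12), which goes back to
the study of slices and compatible sequences in
\cite[Sections~3.3 and 3.4]{ERfp}.

Our observation is that the three existence problems are the same problem. In
each case, the set in which the element is sought is itself the limit of an
inverse system of complete lattices, provided that we allow arbitrary monotone
functions in place of projections. Such a limit is always a complete lattice
(Lemma~\ref{lem-main}), so it is nonempty and has a least and a greatest element.
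This replaces all three constructions, and we need neither cones nor the theory
of Galois connections. The decomposition of $x$ is replaced by a single binary
meet.

The argument that proves Lemma~\ref{lem-main} is due to Tarski
\cite[Theorem~2]{Tarski}. The case in which all functions are inclusions is an
order-theoretic counterpart of Baillon's intersection theorem for hyperconvex
spaces \cite{Baillon}; see Khamsi and Pouzet \cite[Theorem~3.5]{KP}, whose proof
also modifies initial segments of a minimal sequence. We therefore claim novelty
only for the use made of the lemma. The routine verifications, notably
Lemma~\ref{lem-slices}(a)--(c) and Proposition~\ref{prop-system}, are in
substance those of \cite{Esik,ERfp}. All proofs, Tarski's included, are given in
full.

Section~\ref{sec-models} lists the axioms, and Section~\ref{sec-limits} contains
the lemma. In Section~\ref{sec-limitmodels} we apply it to obtain models from
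inverse systems. Section~\ref{sec-properties} collects the facts about slices
that we need, and in Section~\ref{sec-rep} we apply the lemma once more to
represent an arbitrary model.

\section{Models and examples}
\label{sec-models}

This section recalls the definitions of \cite{Esik}. Subsets of a partially
ordered set always carry the induced order, and products are ordered pointwise.
A partially ordered set is a complete lattice iff each of its subsets, including
the empty one, has a supremum \cite{DP}. In particular, a subset of a complete
lattice that has a least element and is closed under nonempty suprema is a
complete lattice. When we call a subset a complete lattice, we do not require
its suprema to be those of the ambient lattice.

Fix a limit ordinal $\kappa>0$. Greek letters other than $\kappa$ denote ordinals
below $\kappa$. A \emph{stratified complete lattice} is a complete lattice
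$(L,\leq)$ with preorderings $\sqsubseteq_\alpha$, $\alpha<\kappa$. An
isomorphism is a bijection that preserves and reflects $\leq$ and every
$\sqsubseteq_\alpha$. We write $x=_\alpha y$ when $x\sqsubseteq_\alpha y$ and
$y\sqsubseteq_\alpha x$, and $[x]_\alpha$ for the $=_\alpha$-class of $x$. We
call $L$ a \emph{model} if the following hold for all $x,y\in L$ and all
$\alpha$.
{\em
\begin{itemize}
\item A1. If $x\sqsubseteq_\alpha y$, then $x=_\beta y$ for all $\beta<\alpha$.
\item A2. If $x=_\beta y$ for all $\beta<\kappa$, then $x=y$.
\item A3. There is an element $x|_\alpha\in[x]_\alpha$ such that
$x|_\alpha\leq z$ whenever $x\sqsubseteq_\alpha z$.
\item A4. The class $[x]_\alpha$ is closed under nonempty suprema.
\item A5. If $x\leq y$, then $x|_\alpha\leq y|_\alpha$.
\item A6. If $x\leq y$ and $x=_\beta y$ for all $\beta<\alpha$, then
$x\sqsubseteq_\alpha y$.
\end{itemize}
}
By A3, the \emph{slice} $x|_\alpha$ is the least element of $[x]_\alpha$, so it
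is unique. We set $L|_\alpha=\{x|_\alpha : x\in L\}$. A model is \emph{strong} if
it also satisfies, for all $\alpha$:
{\em
\begin{itemize}
\item A4$^*$. If $x_i=_\alpha y_i$ for all $i\in I$, then
$\bigvee_{i\in I}x_i=_\alpha\bigvee_{i\in I}y_i$.
\end{itemize}
}

\begin{expl}
\label{expl-product}
{\rm
\cite{ERfp} On a product $\prod_{\alpha<\kappa}L_\alpha$ of complete lattices, let
\begin{equation}
\label{eq-preorder}
x\sqsubseteq_\alpha y \quad\Longleftrightarrow\quad
x_\alpha\leq y_\alpha \text{ and } x_\beta=y_\beta \text{ for all } \beta<\alpha.
\end{equation}
This gives a strong model, in which $x|_\alpha$ arises from $x$ by replacing the
components above $\alpha$ with least elements.
}
\end{expl}

\section{Inverse limits}
\label{sec-limits}

In this section we prove the lemma behind both directions of the theorem.

Let $J$ be a nonempty set of ordinals below $\kappa$; unless stated otherwise, it
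consists of all of them. An \emph{inverse system} over $J$ is a family of
complete lattices $L_\alpha$, $\alpha\in J$, with monotone functions
$h^\alpha_\beta:L_\alpha\to L_\beta$ for $\beta\leq\alpha$ in $J$, such that
$h^\alpha_\alpha$ is the identity and
$h^\beta_\gamma\circ h^\alpha_\beta=h^\alpha_\gamma$ for
$\gamma\leq\beta\leq\alpha$. A sequence $x\in\prod_{\alpha\in J}L_\alpha$ is
\emph{compatible} if $h^\alpha_\beta(x_\alpha)=x_\beta$ whenever
$\beta\leq\alpha$. The \emph{limit} $L_\infty$ is the set of compatible
sequences, ordered pointwise. Unlike in \cite{Esik,Scott}, the functions
$h^\alpha_\beta$ need not be surjective or preserve any infima or suprema.

\begin{lem}
\label{lem-main}
The limit of an inverse system over $J$ is a complete lattice. In particular, it
is not empty.
\end{lem}

{\sl Proof.}
For $\alpha\in J$ and $y$ in the product of the lattices, let $r_\alpha(y)$ be
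the sequence obtained from $y$ by replacing $y_\beta$ with
$h^\alpha_\beta(y_\alpha)$ for every $\beta\leq\alpha$. The functions $r_\alpha$
are monotone, and $L_\infty$ is the set of their common fixed points. They
commute, because the $\beta$-component of $r_\alpha(r_\gamma(y))$ is
$h^\delta_\beta(y_\delta)$ with $\delta=\max\{\alpha,\beta,\gamma\}$.

The rest is Tarski's argument. Given $X\subseteq L_\infty$, let $P$ be the set of
those upper bounds $y$ of $X$ in the product that satisfy $r_\alpha(y)\leq y$ for
all $\alpha$, and let $m=\bigwedge P$. Then $m\in P$, since $m$ is an upper bound
of $X$ and $r_\alpha(m)\leq r_\alpha(y)\leq y$ for all $y\in P$. Each
$r_\alpha(m)$ is also in $P$, since
\[
x=r_\alpha(x)\leq r_\alpha(m)
\quad\text{and}\quad
r_\gamma(r_\alpha(m))=r_\alpha(r_\gamma(m))\leq r_\alpha(m)
\]
for all $x\in X$ and $\gamma\in J$. Hence $m\leq r_\alpha(m)\leq m$ for all
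$\alpha$, so $m\in L_\infty$. As $P$ contains every upper bound of $X$ in
$L_\infty$, $m$ is the supremum of $X$ in $L_\infty$.
\eop

\begin{cor}
\label{cor-preimage}
Let $L_\infty$ be the limit of an inverse system, and let $S\subseteq L_\beta$
for some $\beta$. If $(h^\alpha_\beta)^{-1}(S)$ is a complete lattice for every
$\alpha\geq\beta$, then so is $\{z\in L_\infty : z_\beta\in S\}$.
\end{cor}

{\sl Proof.}
The sets $(h^\alpha_\beta)^{-1}(S)$, with the restricted functions, form an
inverse system over $\{\alpha:\beta\leq\alpha<\kappa\}$. Its limit is order
isomorphic to $\{z\in L_\infty : z_\beta\in S\}$, since the components of $z$
below $\beta$ are recovered monotonically as $z_\gamma=h^\beta_\gamma(z_\beta)$.
\eop

Let $h:L'\to L$ be a monotone function between complete lattices. It is a
\emph{projection} \cite{Scott} if there is a monotone $k:L\to L'$, called its
\emph{embedding}, with $h(k(a))=a$ and $k(h(u))\leq u$ for all $a\in L$ and
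$u\in L'$. It is \emph{completely additive} if it preserves all suprema, and
\emph{locally completely additive} if each fiber $h^{-1}(a)$ is closed under
nonempty suprema. Complete additivity implies local complete additivity.

\begin{lem}
\label{lem-fibers}
Let $h:L'\to L$ be a projection with embedding $k$, and let $a\in L$. Then
$\{u : a\leq h(u)\}$ is a complete lattice with least element $k(a)$. If $h$ is
locally completely additive, then the same holds for $h^{-1}(a)$.
\end{lem}

{\sl Proof.}
Both sets contain $k(a)$, and $a\leq h(u)$ implies $k(a)\leq k(h(u))\leq u$. The
first set is closed under nonempty suprema because $h$ is monotone, and the
second by assumption.
\eop

\section{Inverse limit models}
\label{sec-limitmodels}

We now pass from inverse systems to models. By Lemma~\ref{lem-main}, the limit
$L_\infty$ of an inverse system, with the preorderings (\ref{eq-preorder}), is a
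stratified complete lattice. We say that it is \emph{determined} by the system.
By compatibility, $x=_\alpha y$ holds in $L_\infty$ iff $x_\alpha=y_\alpha$.

\begin{prop}
\label{prop-limit}
Let $L_\infty$ be determined by an inverse system whose functions are projections.
\begin{itemize}
\item[(a)] $L_\infty$ satisfies A1, A2, A3, A5 and A6, and $x|_\alpha$ is the
least $z\in L_\infty$ with $x_\alpha\leq z_\alpha$.
\item[(b)] If the projections are locally completely additive, then $L_\infty$ is
a model.
\item[(c)] If they are completely additive, then $L_\infty$ is a strong model.
\end{itemize}
\end{prop}

{\sl Proof.}
(a) A1, A2 and A6 can be read off from (\ref{eq-preorder}). Fix $x$ and $\alpha$.
By Lemma~\ref{lem-fibers} and Corollary~\ref{cor-preimage}, the set
$U=\{z\in L_\infty : x_\alpha\leq z_\alpha\}$ has a least element $y$. Since
$x\in U$, we have $x_\alpha\leq y_\alpha\leq x_\alpha$, that is, $y=_\alpha x$.
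Every $z$ with $x\sqsubseteq_\alpha z$ lies in $U$, so A3 holds with
$x|_\alpha=y$. Increasing $x$ can only shrink $U$, which gives A5.

(b) By the same two results, $[x]_\alpha=\{z\in L_\infty : z_\alpha=x_\alpha\}$
has a greatest element $t$. If $z\in X\subseteq[x]_\alpha$, then
$z\leq\bigvee X\leq t$, so the $\alpha$-component of $\bigvee X$ is $x_\alpha$.
This is A4.

(c) By complete additivity, a pointwise supremum of compatible sequences is
compatible. So suprema in $L_\infty$ are pointwise, and A4$^*$ follows.
\eop

\section{Some properties of models}
\label{sec-properties}

For the other direction, we first express the relations of a model in terms of
slices.

\begin{lem}
\label{lem-slices}
Let $L$ be a model, $x,y\in L$ and $\alpha<\kappa$.
\begin{itemize}
\item[(a)] $x|_\alpha\leq x$. Moreover, $x=_\alpha y$ iff $x|_\alpha=y|_\alpha$.
\item[(b)] If $\beta\leq\alpha$, then
$(x|_\alpha)|_\beta=x|_\beta=(x|_\beta)|_\alpha$. Thus $L|_\alpha$ is the set of
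fixed points of $|_\alpha$, and $L|_\beta\subseteq L|_\alpha$.
\item[(c)] $x\sqsubseteq_\alpha y$ iff $x|_\alpha\leq y|_\alpha$ and
$x|_\beta=y|_\beta$ for all $\beta<\alpha$.
\item[(d)] $x\leq y$ iff $x|_\beta\leq y|_\beta$ for all $\beta<\kappa$.
\end{itemize}
\end{lem}

{\sl Proof.}
(a) The slice $x|_\alpha$ is the least element of $[x]_\alpha$.

(b) By A1, $=_\alpha$ is included in $=_\beta$. Hence $x|_\alpha=_\beta x$, which
gives the first equality. For the same reason $(x|_\beta)|_\alpha$ belongs to
$[x]_\beta$. It lies below the least element $x|_\beta$ of this class, so the two
are equal.

(c) If $x\sqsubseteq_\alpha y$, then $x\sqsubseteq_\alpha y|_\alpha$, so
$x|_\alpha\leq y|_\alpha$ by A3. The equalities follow from A1 and (a).
Conversely, by (a) and (b) the equalities say that $x|_\alpha=_\beta y|_\alpha$
for all $\beta<\alpha$. So A6 yields
$x=_\alpha x|_\alpha\sqsubseteq_\alpha y|_\alpha=_\alpha y$.

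(d) One direction is A5. If $x|_\beta\leq y|_\beta$, then
$x|_\beta\leq x\wedge y\leq x$, and applying $|_\beta$ gives
$(x\wedge y)|_\beta=x|_\beta$ by A5 and (b). If this holds for all $\beta$, then
$x\wedge y=x$ by (a) and A2.
\eop

\section{The representation theorem}
\label{sec-rep}

In this section we attach an inverse system to each model and show that its limit
is the model itself.

\begin{prop}
\label{prop-system}
Let $L$ be a model. The sets $L|_\alpha$, with the functions
$h^\alpha_\beta:L|_\alpha\to L|_\beta$, $x\mapsto x|_\beta$, form an inverse
system of complete lattices with locally completely additive projections. If $L$
is strong, then the projections are completely additive.
\end{prop}

{\sl Proof.}
Let $X\subseteq L|_\alpha$ have supremum $s$ in $L$. By A5,
$x=x|_\alpha\leq s|_\alpha$ for all $x\in X$, so $s\leq s|_\alpha\leq s$. Thus
$L|_\alpha$ is a complete lattice whose suprema are those of $L$.

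By A5 and Lemma~\ref{lem-slices}(a),(b), the functions $h^\alpha_\beta$ form an
inverse system, and $h^\alpha_\beta$ is a projection whose embedding is the
inclusion of $L|_\beta$ in $L|_\alpha$. Its fiber over $a\in L|_\beta$ is
$L|_\alpha\cap[a]_\beta$, which is closed under nonempty suprema by A4. If $L$ is
strong, then $s=_\beta\bigvee_{x\in X}x|_\beta$ by A4$^*$. The right-hand side
lies in $L|_\beta$, so it equals $s|_\beta$.
\eop

\begin{thm}
\label{thm-rep}
{\rm \cite{Esik}} Let $L$ be a model, and let $L_\infty$ be determined by the
inverse system of Proposition~\ref{prop-system}. Then
$f(x)=(x|_\alpha)_{\alpha<\kappa}$ defines an isomorphism $f:L\to L_\infty$ of
stratified complete lattices.
\end{thm}

{\sl Proof.}
By Lemma~\ref{lem-slices}(b), each $f(x)$ is compatible. By parts (c) and (d),
$f$ preserves and reflects every $\sqsubseteq_\alpha$ and $\leq$. In particular,
$f$ is injective.

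To see that $f$ is surjective, let $(x_\alpha)_{\alpha<\kappa}\in L_\infty$. Each
class $[x_\alpha]_\alpha$ of $L$ is a complete lattice, by A3 and A4. For
$\beta\leq\alpha$, A1 and compatibility give
\[
[x_\alpha]_\alpha\subseteq[x_\alpha]_\beta=[x_\beta]_\beta .
\]
So these classes, with the inclusion functions, form an inverse system. By
Lemma~\ref{lem-main} it has a compatible sequence, which is necessarily constant,
say with value $x$. Then $x=_\alpha x_\alpha$ and $x_\alpha\in L|_\alpha$, so
$x|_\alpha=x_\alpha$ for all $\alpha$.
\eop

Together with Propositions~\ref{prop-limit} and \ref{prop-system}, this completes
the proof of the Representation Theorem:

\begin{cor}
\label{cor-rep}
{\rm \cite{Esik}} Up to isomorphism, the models (resp. strong models) are exactly
the stratified complete lattices determined by inverse systems of complete
lattices with locally completely additive (resp. completely additive) projections.
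\end{cor}

\'Esik also shows that the additivity conditions are necessary for every system
of projections that determines a model or a strong model
\cite[Propositions~4.5 and 4.7]{Esik}. This supplement was not needed above. It
follows from Proposition~\ref{prop-system} and the usual embedding of $L_\alpha$
in the limit \cite{Esik,Scott}.

\begin{cor}
Let $L$ be determined by an inverse system of complete lattices $L_\alpha$ with
projections $h^\alpha_\beta$. If $L$ is a model (resp. a strong model), then every
$h^\alpha_\beta$ is locally completely additive (resp. completely additive).
\end{cor}

{\sl Proof.}
We show that the functions $p_\alpha:L|_\alpha\to L_\alpha$, $x\mapsto x_\alpha$,
identify the system of Proposition~\ref{prop-system} with the given one. They
commute with the projections, as
$(x|_\beta)_\beta=x_\beta=h^\alpha_\beta(x_\alpha)$. They preserve the order, and
they reflect it by Proposition~\ref{prop-limit}(a).

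It remains to show that $p_\alpha$ is surjective. Write $k^\gamma_\alpha$ for the
embedding of $h^\gamma_\alpha$, which is unique by Lemma~\ref{lem-fibers}. For
$\alpha\leq\gamma\leq\delta$, the composite $k^\delta_\gamma\circ k^\gamma_\alpha$
is an embedding of $h^\delta_\alpha$, hence equals $k^\delta_\alpha$. Therefore
$h^\delta_\gamma\circ k^\delta_\alpha=k^\gamma_\alpha$. So for each
$a\in L_\alpha$ there is an $x\in L$ with $x_\gamma=k^\gamma_\alpha(a)$ for all
$\gamma\geq\alpha$, and then $p_\alpha(x|_\alpha)=a$.
\eop

\section{Conclusion}

We derived \'Esik's description of models and strong models from the fact that
ordinal-indexed inverse limits of complete lattices along monotone functions are
complete lattices. The proof also explains why local complete additivity matches
axiom A4. The former makes the fibers of a projection complete lattices, the
latter does the same for the classes of $=_\alpha$, and Lemma~\ref{lem-main} asks
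for nothing more. Since the inverse system and the isomorphism obtained here are
those of \cite{Esik}, the applications to fixed points and to symmetric models
given there can be based on the present proof.

\end{document}
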